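# A short proof of the 7/12 bound for weighted 2-path partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar-Noy, Peleg, Rabanca and Vigan gave a $7/12$-approximation algorithm, with stated running time $O(n^{2.5})$, for partitioning a complete graph with $n=3k$ vertices and non-negative edge weights into $k$ paths of length 2 of maximum total weight. We give a short proof of their theorem using a different algorithm. It builds two Hamiltonian cycles from two matchings and deletes every third edge of one of them. With maximum weight matchings, the approximation ratio is $3/5$ and the running time is $O(n^3)$. With approximate matchings, the ratio $7/12$ is attained in time $O(n^2)$.

*Keywords:* Graph partitioning, Path packing, Weighted matching, Approximation algorithms

## 1. Introduction

Throughout, $G=(V,E)$ is a complete graph on $n=3k$ vertices, $k\ge 1$, with a non-negative weight $w(e)$ on each edge. A *2-path* is a path with two edges, and a *2-path partition* is a set of $k$ vertex disjoint 2-paths. In the Maximum Weight 2-path Partition (M2PP) problem, the goal is a 2-path partition whose edges have the largest possible total weight. We denote this weight by $\mathrm{OPT}$.

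The main theorem of Bar-Noy et al. [3] states that M2PP can be approximated within $7/12$ in time $O(n^{2.5})$. We prove it by finding a Hamiltonian cycle of weight at least $\frac78\mathrm{OPT}$ and keeping two thirds of that weight.

Some authors count vertices instead of edges and call the problem Maximum Weight 3-Path Packing. We use the terminology of [3].

### 1.1. Related work

Hassin and Rubinstein [7] gave a randomized $(35/67-\epsilon)$-approximation for M2PP, and Tanahashi and Chen [10] gave a deterministic $(.5265-\epsilon)$-approximation. The algorithm of Bar-Noy et al. [3] adapts an idea of Hassin and Rubinstein [6]. It contracts a maximum weight matching and then computes a second matching, of prescribed size, in the contracted graph.

The work closest to ours is by Zhao and Xiao [12]. They point out a gap in the analysis of [3], caused by negative costs in the contracted graph, and give a new proof of the ratio $7/12$. It consists of a charging argument and an exchange argument that removes alternating cycles. They use cubic time matching algorithms, and handle odd $n$ by enumeration at the price of a further factor $O(n^2)$. By combining three algorithms they also reach the ratio $10/17$.

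M2PP is a special case of weighted 3-Set Packing. The recent local search algorithm of Wang, Yu and Yu [11] for that problem therefore yields the ratio $2/3-\epsilon$. This is better than our ratio, but the running time bound is a polynomial of degree $4^{O(1/\epsilon)}$.

### 1.2. Contribution

We prove the following two theorems in Section 3. The first implies Theorem 1 of [3], including its time bound. Arithmetic operations on weights are counted at unit cost.

**Theorem 1.** *On complete graphs with $n=3k$ vertices and non-negative edge weights,* M2PP *has a deterministic $7/12$-approximation algorithm with running time $O(n^2)$.*

**Theorem 2.** *On the same graphs,* M2PP *has a deterministic $3/5$-approximation algorithm with running time $O(n^3)$.*

The two theorems use the same algorithm and analysis, and differ only in the matching subroutine. That subroutine is the only outside result we use. Since our matchings have no prescribed size, the parity of $n$ plays no role. No exchange argument is needed either: each computed matching is compared with one explicit matching read off an optimal partition.

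Several ingredients come from earlier work.

- Cutting a Hamiltonian cycle into short paths is standard; see [6].
- Moving one edge from each cycle into a matching, and keeping the better of two tours, is the idea of Serdyukov's algorithm for Maximum TSP [9].
- The auxiliary graph in Lemma 2 resembles the relaxation of Babenko and Gusakov [2] for star packing, in which an edge may also be counted twice.
- Discounting an edge by the weights of adjacent matching edges follows [3,6]. The second case in the proof of Lemma 3 uses the charging proportions of [12, Lemma 5].
- Alipour and Nowzari [1] also obtain a path cover by deleting a lightest edge from each cycle in the union of two matchings.

What we add is the pair of bounds in Lemmas 2 and 3, in which the weight of the intermediate matching cancels.

## 2. Preliminaries

For a set or multiset $S$ of edges, $w(S)$ is its total weight, and similarly for other functions on edges. Fix an optimal 2-path partition. In each of its paths call one edge *heavy* and the other *light*, so that the heavy edge weighs at least as much as the light one. Let $H$ and $L$ be the total weights of the heavy and of the light edges. Thus $\mathrm{OPT}=H+L$.

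For $0<\alpha\le1$, an *$\alpha$-approximate matching* is a matching whose weight is at least $\alpha$ times the weight of every matching in the same graph. We use two standard results about general graphs with $p$ vertices, $m$ edges and non-negative weights. Both algorithms are deterministic.

- A maximum weight matching can be found in time $O(p^3)$ (Gabow [5], Lawler [8]).
- For fixed $\epsilon\in(0,1)$, a $(1-\epsilon)$-approximate matching can be found in time $O(p+m)$ (Duan and Pettie [4]).

A *linear forest* is the edge set of a collection of vertex disjoint paths.

**Lemma 1.** *Given a linear forest $F$ in $G$, a 2-path partition of weight at least $\frac23w(F)$ can be found in time $O(n)$.*

**Proof.** Since $G$ is complete, $F$ extends to a Hamiltonian cycle, which has weight at least $w(F)$. Number the $3k$ edges of this cycle consecutively and group them by their residue modulo 3. Deleting the lightest of the three groups leaves $k$ disjoint 2-paths and at least two thirds of the weight. □

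## 3. The approximation algorithm

The algorithm computes two linear forests, each from one $\alpha$-approximate matching. The first step produces a forest $F_1$ together with a matching $R$, and $F_1$ is heavy unless $R$ is. The second step turns $R$ into a forest $F_2$, which is heavy if $R$ is. Lemma 1 is then applied to the heavier forest.

### 3.1. The first forest

Let $G^+$ be the graph obtained by adding a copy $v'$ of each vertex $v\in V$ and replacing each edge $uv$ of $G$ by three edges:

$$uv \text{ of weight } 2w(uv),\qquad uv' \text{ and } u'v \text{ of weight } w(uv) \text{ each}.$$

No edge of $G^+$ joins two primed vertices.

**Lemma 2.** *From an $\alpha$-approximate matching $M$ of $G^+$ one can obtain, in time $O(n)$, a linear forest $F_1$ and a matching $R$ of $G$ such that*

$$w(F_1)+w(R)\ \ge\ \alpha(2H+L). \tag{1}$$

**Proof.** For each optimal path $xyz$ with heavy edge $xy$, take the edges $xy$ and $y'z$ of $G^+$. Together these form a matching of weight $2H+L$. Hence $M$ weighs at least $\alpha(2H+L)$.

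Erasing the primes turns $M$ into a loopless multigraph $K$ on $V$ of maximum degree at most 2. Its components are paths and cycles, where two parallel edges count as a cycle. Let $R_0$ be the set of edges of $M$ with no primed end. Then $R_0$ is a matching of $G$, and the weight of $M$ is $w(K)+w(R_0)$.

Consider a cycle of $K$ with $j$ vertices. These vertices have degree 2, so the $j$ edges of $M$ that form the cycle cover all $j$ of their primed copies. Each edge has at most one primed end, so each has exactly one. Thus the cycle contains no edge of $R_0$ and, being a component of $K$, touches none.

Let $D$ consist of one edge from each cycle of $K$. Then $F_1=K\setminus D$ is a linear forest and $R=R_0\cup D$ is a matching. Finally, $w(F_1)+w(R)=w(K)+w(R_0)$ is the weight of $M$. □

### 3.2. The second forest

Let $R$ be any matching of $G$. Let $r(v)$ be the weight of the edge of $R$ at $v$, or $0$ if there is none, so that $\sum_v r(v)=2w(R)$. For $uv\in E\setminus R$ define

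$$\mu(uv)=\min\{w(uv),\,r(u),\,r(v)\},\qquad c(uv)=w(uv)-\tfrac12\mu(uv)\ \ge 0.$$

Let $N$ be an $\alpha$-approximate matching of $(V,E\setminus R)$ with respect to $c$. The components of $R\cup N$ are paths and cycles. Deleting an edge of minimum weight $w$ from each cycle leaves a linear forest $F_2$.

**Lemma 3.** *The forest $F_2$ satisfies*

$$6w(F_2)\ \ge\ 4w(R)+\alpha(H+5L). \tag{2}$$

**Proof.** A cycle of $R\cup N$ alternates between two edge disjoint matchings, so it contains at least two edges of $N$. With each such edge $uv$, it also contains the edges of $R$ at $u$ and at $v$. The deleted edge therefore weighs at most $\mu(uv)$ for each of them, and so at most half the sum of these values. Summing over the cycles gives

$$w(F_2)\ \ge\ w(R)+w(N)-\tfrac12\mu(N)\ =\ w(R)+c(N). \tag{3}$$

To bound $c(N)$, consider an optimal path $xyz$ with edge weights $h\ge \ell$, in either order, and put $s=r(x)+r(y)+r(z)$. We claim that the path has an edge $e\notin R$ with

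$$6c(e)\ \ge\ h+5\ell-s. \tag{4}$$

In both cases below we bound a minimum by an average.

*Case 1: an edge of the path, say $yz$, is in $R$.* Then $xy\notin R$ and $r(z)=w(yz)$. Since $3\mu(xy)\le w(xy)+r(x)+r(y)$,

$$6c(xy)\ \ge\ 5w(xy)-r(x)-r(y)\ =\ 5w(xy)+w(yz)-s\ \ge\ h+5\ell-s.$$

*Case 2: neither edge is in $R$.* Since $3\mu(xy)\le 2r(x)+r(y)$ and $3\mu(yz)\le r(y)+2r(z)$,

$$6c(xy)+6c(yz)\ \ge\ 6(h+\ell)-2s.$$

So one of the two edges has $6c(e)\ge 3(h+\ell)-s\ge h+5\ell-s$.

Choose an edge satisfying (4) from each optimal path. The chosen edges form a matching in $E\setminus R$, and the values $s$ add up to $2w(R)$. Therefore

$$6c(N)\ \ge\ \alpha\bigl(H+5L-2w(R)\bigr)\ \ge\ \alpha(H+5L)-2w(R).$$

Together with (3), this gives (2). □

### 3.3. Approximation ratio and running time

**Proof of Theorems 1 and 2.** Construct $F_1$ and $R$ as in Lemma 2, and construct $F_2$ from this $R$. Adding four times (1) to (2) cancels $w(R)$ and gives

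$$4w(F_1)+6w(F_2)\ \ge\ 9\alpha(H+L)\ =\ 9\alpha\,\mathrm{OPT}.$$

The heavier forest thus weighs at least $\frac9{10}\alpha\,\mathrm{OPT}$. Lemma 1 turns it into a 2-path partition of weight at least $\frac35\alpha\,\mathrm{OPT}$.

The algorithm computes two matchings in graphs with at most $2n$ vertices, and its other steps take time $O(n^2)$. Taking $\alpha=35/36$ and using [4] gives the ratio $7/12$ in time $O(n^2)$. Taking $\alpha=1$ and using [5,8] gives the ratio $3/5$ in time $O(n^3)$. □

**Remark.** If cubic time is acceptable, the ratio $7/12$ needs neither the function $c$ nor the two cases above. Take $\alpha=1$, and let $N$ be a maximum weight matching of $(V,E\setminus R)$ with respect to $w$. Every optimal path has an edge outside $R$, so $w(N)\ge L$. Breaking the cycles of $R\cup N$ at their lightest edges loses at most $w(N)/2$, so $w(F_2)\ge w(R)+L/2$. By (1) and $H\ge L$,

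$$w(F_1)+w(F_2)\ \ge\ 2H+\tfrac32L\ \ge\ \tfrac74\mathrm{OPT},$$

and Lemma 1 gives the ratio $\frac23\cdot\frac78=\frac7{12}$. The function $c$ supplies the slack that lets us use approximate matchings.
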